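# Delayed Repression on Reciprocal Networks: Supercritical Onset, and a Sharp Global Threshold for Nearly Centered Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Itkin showed that a population facing delayed sigmoid repression loses stability through a supercritical Hopf bifurcation at an explicit delay. That theorem is local and concerns one well-mixed population. We study any finite number of heterogeneous communities that share one delay and have an interior equilibrium. Their coupling matrix is assumed symmetric and positive definite after a positive rescaling of its rows.

First, the onset of instability at the critical delay $\Delta_c$ is supercritical on every such network, for all sigmoid parameters. Second, suppose that each community satisfies an explicit inequality placing its equilibrium near the steepest part of its response. Then the equilibrium is globally asymptotically stable among interior solutions if and only if $\Delta\le\Delta_c$. For larger delays, the long-run mean-square deviation of repression along every interior solution is at most an explicit multiple of $\Delta/\Delta_c-1$, independent of the size and topology of the network. Third, some such restriction is necessary: there are rings with large periodic waves at an arbitrarily small fraction of $\Delta_c$.

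## 1 Introduction

An institution that acts on old information can create the oscillations it is meant to suppress. Itkin [1] studied this effect in the delayed replicator equation
$$\dot x=x(1-x)\,[a-Cp(x(t-\Delta))],$$
where $x$ is the radical fraction and $p$ is a sigmoid. He computed the critical delay $\Delta_c$ and proved that the Hopf bifurcation there is supercritical for every admissible sigmoid. Networks enter his paper through simulation, and his theorem leaves the fate of large disturbances open. We ask what can be proved about both.

Earlier work gives detailed answers for one equation. Wesson, Rand and Rand [2] analyzed Hopf bifurcations in two-strategy delayed replicator dynamics. In logit coordinates, Itkin's equation has the Wright form $\dot y=-f(y(t-1))$, for which Balázs and Röst [3] determined the direction of bifurcation. For increasing $f$ with negative Schwarzian derivative and a one-sided bound, Liz et al. [4] proved global stability when $f'(0)\le3/2$, and Díaz et al. [5] extended this to $37/24$. Van den Berg and Jaquette [6] reached the linear threshold $\pi/2$ for Wright's own equation. The last two proofs are computer-assisted and use a reduction to slowly oscillating periodic solutions of a scalar equation. For competitive systems with pure delays, Tang and Zou [7] obtained sufficient conditions of $3/2$ type.

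Our results concern reciprocal networks with a common delay and an interior equilibrium that is linearly stable without delay. The central finding is that the local conclusion holds on all these networks, while the global one depends on where the communities sit on their response curves.

- The onset is always supercritical (Theorem 1). The case of one community is Itkin's result.
- If every response is *nearly centered*, in the sense of (3) below, then $\Delta_c$ is the exact global threshold. Above it, all interior solutions obey a square-root bound in mean square (Theorem 2).
- Without that condition, global stability can fail at an arbitrarily small fraction of $\Delta_c$ (Theorem 3).

Section 2 sets up the model and states the results. Section 3 discusses their scope and their relation to prior work. The three main proofs are in the appendices, and none uses a computer.

## 2 Theory: Delayed Repression on a Network

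### 2.1 Problem formulation

Let $\sigma(s)=1/(1+e^{-s})$.

- **Input:** $n$ communities, a delay $\Delta\ge0$, net advantages $a_j$, a real cost matrix $C$, and responses $p_j(x)=\sigma(k_j(x-x_{c,j}))$ with $k_j>0$ and $x_{c,j}\in(0,1)$.
- **State:** the radical fractions $x_j(t)$. A solution is *interior* if its initial history is continuous with values in $(0,1)^n$.
- **Dynamics:**
$$\dot x_j(t)=x_j(t)(1-x_j(t))\Big[a_j-\sum_{l=1}^n C_{jl}\,p_l(x_l(t-\Delta))\Big].\tag{1}$$

The entry $C_{jl}$ is the cost to radicals in community $j$ of repression triggered in community $l$. We call the network *admissible* under two conditions.

**(A1)** There are weights $w_j>0$ such that $(w_jC_{jl})$ is symmetric and positive definite.

**(A2)** The vector $\rho=C^{-1}a$ satisfies $p_j(0)<\rho_j<p_j(1)$ for all $j$.

Symmetry in (A1) expresses reciprocity. Condition (A2) says that there is an interior equilibrium $x^*$. It is unique and is given by $p_j(x_j^*)=\rho_j$. Put
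$$b_j=k_j\rho_j(1-\rho_j)x_j^*(1-x_j^*),\qquad \langle u,v\rangle=\sum_j w_jb_j\,\bar u_jv_j .$$
We use the associated norm on vectors. The matrix $C\operatorname{diag}(b)$ is self-adjoint and positive definite for this inner product. Given reciprocity, positive definiteness is therefore equivalent to linear stability without delay. Let $\lambda_1$ be the largest eigenvalue of $C\operatorname{diag}(b)$, and define
$$\Delta_c=\frac{\pi}{2\lambda_1}.\tag{2}$$
For $n=1$ this is the critical delay of [1].

Community $j$ is *nearly centered* if
$$\varepsilon_j:=1+\frac{16}{k_j^2}-\frac{23}{20}\,\ell_j^2>0,\qquad\text{where}\quad \ell_j=\frac{1-2\rho_j}{\rho_j(1-\rho_j)}+\frac{1-2x_j^*}{b_j}.\tag{3}$$
This condition involves only the response and equilibrium of that community. For fixed $x_{c,j}$ and large $k_j$, it holds whenever $0.39\le\rho_j\le0.61$.

### 2.2 Reduced form

Set $y_j=\operatorname{logit}x_j-\operatorname{logit}x_j^*$ and $f_j(y_j)=p_j(x_j)-\rho_j$. Then (1) becomes $\dot y=-Cf(y(t-\Delta))$. Each $f_j$ is smooth, bounded and strictly increasing, with $f_j(0)=0$ and $f_j'(0)=b_j$. In particular, interior solutions exist for all positive times and stay interior.

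For $\Delta>0$, rescale time so that the delay is $r=\pi/2$. This gives
$$\dot y(t)=-\Lambda M g(y(t-r)),\qquad \Lambda=\frac{\Delta}{\Delta_c},\quad M=\frac{C\operatorname{diag}(b)}{\lambda_1},\quad g_j=\frac{f_j}{b_j}.\tag{4}$$
The matrix $M$ is self-adjoint, and its spectrum lies in $(0,1]$ and contains $1$.

We need two properties of the sigmoid. We drop the index $j$.

**Lemma 1 (Shape of the response).** *Let $\kappa=8(1+16/k^2)$.*

*(a) We have $f''(0)=b^2\ell$, and $f'f'''<\frac54(f'')^2$ everywhere.*

*(b) For $F$ in the range of $f$,*
$$b\,f^{-1}(F)=F-\frac{\ell}{2}F^2+\frac{\kappa}{6}F^3+\Sigma(F),$$
*where $\Sigma$ is smooth and nondecreasing, and $\Sigma(0)=0$.*

*Proof.* Use $P=p(x)$ as the independent variable. Then $x'=1/(kP(1-P))$, and $f'(y)$ equals $\beta(P)=kP(1-P)x(1-x)$. The logarithmic derivative $A=\beta'/\beta$ is $A_1+A_2$, where
$$A_1=\frac{1-2P}{P(1-P)},\qquad A_2=\frac{(1-2x)x'}{x(1-x)}.$$
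Thus $A(\rho)=\ell$. Since $x''=-A_1x'$ and $x'\ge4/k$,
$$A'=-(A_1^2+A_1A_2+A_2^2)-\frac{2}{P(1-P)}-\frac{2(x')^2}{x(1-x)}\le-\frac34A^2-\kappa .$$
Part (a) follows from $f''=\beta^2A$ and $f'''=\beta^3(2A^2+A')$.

Integrating $A'\le-\kappa$ twice gives
$$b\,(f^{-1})'(F)=\frac{\beta(\rho)}{\beta(\rho+F)}\ge e^{-\ell F+\kappa F^2/2}\ge1-\ell F+\frac\kappa2F^2 .$$
This is $\Sigma'\ge0$. ∎

### 2.3 Boundedness and stability without delay

**Proposition 1.** *On an admissible network with $\Delta=0$, the equilibrium is globally asymptotically stable among interior solutions. For $\Delta>0$, there is an $R$ such that every solution of (4) eventually satisfies $|y|\le R$ and $|\dot y|\le R$. One $R$ serves for all $\Lambda$ in a bounded set.*

*Proof.* Let $V=\frac12\langle y,M^{-1}y\rangle$. Without delay, $\dot V=-\lambda_1\langle y,g(y)\rangle<0$ for $y\ne0$, which proves the first claim.

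There are constants $c,K>0$ with $|g|\le K$ and $\langle y,g(y)\rangle\ge c|y|-K$. Along (4) we have $|\dot y|\le\Lambda K$, so $|y(t)-y(t-r)|\le\Lambda Kr$ for $t\ge r$. Hence
$$\dot V=-\Lambda\langle y(t),g(y(t-r))\rangle\le-\Lambda\big(c|y(t)|-K-(c+K)\Lambda Kr\big).$$
Thus $\dot V\le-\Lambda$ outside a fixed ball, and every solution enters and remains in a fixed sublevel set of $V$. ∎

### 2.4 Delay-induced instability

**Theorem 1 (Supercritical onset).** *On every admissible network the following hold.*

*(a) The equilibrium is locally asymptotically stable for $0\le\Delta\le\Delta_c$ and unstable for $\Delta>\Delta_c$.*

*(b) There are $\delta,c_1,c_2>0$ with this property. If $\Delta_c<\Delta<\Delta_c+\delta$, then every solution whose initial history is within $\delta$ of $x^*$ either converges to $x^*$ or satisfies, for all large $t$,*
$$c_1\sqrt{\Delta-\Delta_c}\le\max_{t-\Delta\le s\le t}|x(s)-x^*|\le c_2\sqrt{\Delta-\Delta_c}.$$

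*(c) If $\lambda_1$ is simple, a Hopf bifurcation with negative first Lyapunov coefficient occurs at $\Delta_c$. All solutions of the second kind in (b) then converge to one orbitally asymptotically stable periodic orbit.*

When $\lambda_1$ is multiple, (a) and (b) are what we mean by a supercritical onset.

The theorem rests on a sharp estimate that is not limited to sigmoids. At $\Lambda=1$, the center manifold of (4) has a coordinate $z\in E=\ker(M-I)\subset\mathbb C^n$ with $y=z+\bar z+O(|z|^2)$. Its normal form is $\dot z=iz+G(z)+O(|z|^4)$, where $G$ is cubic.

**Proposition 2 (Sharp cubic estimate).** *In (4), let the $g_j$ be any smooth functions with $g_j(0)=0$ and $g_j'(0)=1$. Then*
$$\operatorname{Re}\langle z,G(z)\rangle\le\frac{\pi}{4+\pi^2}\sum_jw_jb_j\big(g_j'''(0)-K_*\,g_j''(0)^2\big)|z_j|^4,\tag{5}$$
*where*
$$K_*=\frac{5-\sqrt{1+4/\pi^2}}{2}=1.907\ldots$$
*For every $g_1$, equality holds on a two-community network with $g_2(y)=-g_1(-y)$.*

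Lemma 1(a) makes the right side of (5) negative for sigmoids whenever $z\neq0$. Appendix A proves the proposition and the theorem.

### 2.5 Global stability up to the critical delay

Let $\nu_j$ be the weights proportional to $w_j/b_j$ with $\sum_j\nu_j=1$.

**Theorem 2 (Exact global threshold).** *Suppose the network is admissible and $\varepsilon=\min_j\varepsilon_j>0$.*

*(a) The equilibrium is globally asymptotically stable among interior solutions if and only if $\Delta\le\Delta_c$.*

*(b) For every $\Delta>\Delta_c$, every interior solution satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^T\sum_j\nu_j\big(p_j(x_j(t))-\rho_j\big)^2dt\le\frac{75}{32\,\varepsilon}\Big(\frac{\Delta}{\Delta_c}-1\Big).$$

*(c) For sufficiently small $\Delta-\Delta_c>0$, the conclusions of Theorem 1(b),(c) hold for all interior solutions. In particular, if $\lambda_1$ is simple, each interior solution converges to $x^*$ or to the Hopf cycle.*

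The proof is in Appendix B. The difficulty is that a response with $\ell_j\ne0$ is steeper on one side of the equilibrium than at the equilibrium itself. This produces a cubic term of indefinite sign in the energy balance. At the critical frequency, a shift by two delays reverses the sign of an oscillation, so the cubic term integrates to zero. Lemma 2 turns this cancellation into an inequality for arbitrary signals.

### 2.6 Runaway below the critical delay

**Theorem 3 (Large waves far below $\Delta_c$).** *Let $k>0$ and $0<\delta<1/2$. There are an admissible ring network and a delay $0<\Delta<\delta\Delta_c$ with the following properties.*

- *Every response is $\sigma(k(x-\frac12))$, every $a_j$ is positive, and $C$ has nonnegative entries.*
- *Equation (1) has an interior periodic solution on which every $x_j$ takes values below $\delta$ and above $1-\delta$.*

Appendix C constructs a pulse that travels around a long ring. Each community is disturbed for only a small part of the period. This allows the equilibrium to lie in the flat tails of the responses, where $\Delta_c$ is large.

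## 3 Discussion

### 3.1 What the network changes

For one community, Lemma 1(a) shows that $f$ has negative Schwarzian derivative. The theorem of Díaz et al. [5] then gives global attraction for all sigmoids when $\Delta\le\frac{37}{12\pi}\Delta_c\approx0.98\,\Delta_c$. Theorem 3 shows that no positive constant can replace $0.98$ on all admissible networks, even though every onset is supercritical. Under (3), Theorem 2 gives the constant $1$ regardless of size and topology.

### 3.2 Limitations

We do not claim that (3) is optimal. It holds, with $\varepsilon\approx0.08$, for the parameters $(a,C,k,x_c)=(2,5,10,0.5)$ used in the appendix of [1]. It fails for the parameters $(2,7,10,0.72)$ of that paper's first experiment, to which Theorem 1 still applies.

We do not prove uniqueness of the cycle far above $\Delta_c$, periodicity of the small oscillations when $\lambda_1$ is multiple, or stability of the waves in Theorem 3. Nonreciprocal couplings, unequal delays and learning agents are outside the model.

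### 3.3 Relationship to prior work

The linear threshold (2) comes from a standard modal decomposition; see [8] for a Lotka–Volterra version. The nonlinear statements are the contribution here.

For $n=1$, formula (8) below reduces to the criterion of Balázs and Röst [3], with $(11\pi-4)/(5\pi)=1.945\ldots$ in place of $K_*$. After conversion to the original variables, it also reproduces the value $\operatorname{Re}c_1(0)=-40.85$ reported in [1].

The proof of Theorem 2 uses two classical devices: the derivative multiplier of Popov [9], and the shift multipliers for monotone nonlinearities of O'Shea [10] and Zames and Falb [11]. The usual sector hypothesis at the linear gain, $0\le yf_j(y)\le b_jy^2$, forces $\ell_j=0$. That exactly centered case is treated for one equation in [5, Corollary 1.7]. Lemma 2 is what allows an open set of asymmetric responses.

## 4 Conclusion

The supercritical onset found in [1] persists on every admissible network of sigmoid communities. When the responses are nearly centered, the linear threshold is also the global one, and the root-mean-square response beyond it is bounded by a multiple of the square root of the excess delay. When equilibria lie in the tails of the responses, a network can carry large waves at delays for which its equilibrium is linearly stable.

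## Appendix A. Proof of Supercritical Onset

We prove Proposition 2 and Theorem 1 in four steps, using three standard facts [12–14].

**(F1)** Let $r=\pi/2$ and $m>0$. All roots of $\mu+me^{-\mu r}=0$ have negative real part if $m<1$. If $m=1$, the only exceptions are the simple roots $\pm i$. If $m>1$, some root has positive real part.

**(F2)** Suppose an equilibrium of a smooth retarded equation has no characteristic root with positive real part. Then it has a local center manifold of any prescribed finite smoothness. If the equilibrium is stable on this manifold, it is stable for the full equation. In that case, every solution starting sufficiently close to it approaches a small solution on the manifold exponentially. Parameters may be adjoined as variables.

**(F3)** Consider a planar Hopf point with transversal crossing and negative first Lyapunov coefficient. For nearby parameters on the unstable side, one orbitally asymptotically stable cycle attracts all nonstationary solutions in a fixed neighborhood.

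**Step 1: Linearization and normal form.** The characteristic equation of (4) factors into the equations $\mu+\Lambda me^{-\mu r}=0$, with $m$ ranging over the eigenvalues of $M$. By (F1) and Proposition 1, Theorem 1(a) holds for $\Delta\ne\Delta_c$.

At $\Lambda=1$ the root $i$ is semisimple, with eigenfunctions $e^{is}z$, $z\in E$. It continues to a root $\mu(\Lambda)$ with
$$\mu'(1)=\frac{i}{1+ir},\qquad\operatorname{Re}\mu'(1)>0 .$$
A term of bidegree $(d,e)$ in $(z,\bar z)$ is resonant only if $d-e=1$. A change of coordinates on the center manifold therefore gives
$$\dot z=\mu(\Lambda)z+G(z)+O\big(|\Lambda-1||z|^3+|z|^4\big),\tag{6}$$
where $G:E\to E$ has bidegree $(2,1)$.

**Step 2: Expansion to cubic order.** Take $\Lambda=1$ and write $g_j(y)=y+B_jy^2+\Gamma_jy^3+O(y^4)$. Products of vectors below are componentwise. On the manifold,
$$y=z+\bar z+\sum_{2\le d+e\le3}Y_{de}(z)+O(|z|^4),$$
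where $Y_{de}$ has bidegree $(d,e)$. By (6), with $z=z(t)$,
$$z(t-r)=-i\big(z-rG(z)\big)+O(|z|^4).$$
Substitute these expansions into (4). Bidegrees $(1,1)$ and $(2,0)$ give
$$0=-M(Y_{11}+2Bz\bar z),\qquad 2iY_{20}=M(Y_{20}+Bz^2).$$
Hence $Y_{11}=-2Bz\bar z$ and $Y_{20}=-M(M-2i)^{-1}(Bz^2)$. Bidegree $(2,1)$ gives
$$G+iY_{21}=-M\big(irG-iY_{21}-iN\big),\qquad N=2B(zY_{11}+\bar zY_{20})+3\Gamma z^2\bar z.$$
Pair this with $z$. Since $M$ is self-adjoint and $Mz=z$, the term $Y_{21}$ cancels, leaving
$$(1+ir)\langle z,G\rangle=i\langle z,N\rangle.\tag{7}$$

**Step 3: The sign.** Put $\theta=2/\pi$, and let $P_m$ be the orthogonal spectral projections of $M$. We have
$$\frac{i}{1+ir}=\frac{2\pi}{4+\pi^2}(1+i\theta),\qquad\langle z,B\bar zY_{20}\rangle=\langle Bz^2,Y_{20}\rangle .$$
So (7) yields
$$\operatorname{Re}\langle z,G\rangle=\frac{2\pi}{4+\pi^2}\Big[\sum_jw_jb_j(3\Gamma_j-4B_j^2)|z_j|^4-2\sum_m h(m)\,|P_m(Bz^2)|^2\Big],\tag{8}$$
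where
$$h(m)=\operatorname{Re}\frac{(1+i\theta)m}{m-2i}=\frac{m(m-2\theta)}{m^2+4}.$$
Writing $m=2\tan(\varphi/2)$ gives
$$h(m)=\tfrac12(1-\cos\varphi-\theta\sin\varphi)\ge\tfrac12\big(1-\sqrt{1+\theta^2}\big)=K_*-2 .$$
Equality holds at $m_*=\sqrt{\pi^2+4}-\pi\in(0,1)$. Now
$$\sum_m|P_m(Bz^2)|^2=\sum_jw_jb_jB_j^2|z_j|^4,\qquad B_j=\frac{g_j''(0)}2,\qquad\Gamma_j=\frac{g_j'''(0)}6,$$
and (5) follows.

For equality, take equal weights, $g_2(y)=-g_1(-y)$, and
$$M=\frac12\begin{pmatrix}1+m_*&1-m_*\\1-m_*&1+m_*\end{pmatrix}.$$
Then $z$ is a multiple of $(1,1)$. The vector $Bz^2$ is a multiple of $(1,-1)$, which has eigenvalue $m_*$. This proves Proposition 2.

**Step 4: Dynamics.** For sigmoids, Lemma 1(a) and (5) show that $\operatorname{Re}\langle z,G(z)\rangle$ is negative on the unit sphere of $E$. By (6), there are $\gamma_1,\gamma_2>0$ such that, for small $|z|$ and $|\Lambda-1|$,
$$2\operatorname{Re}\mu\,|z|^2-\gamma_2|z|^4\le\frac{d}{dt}|z|^2\le2\operatorname{Re}\mu\,|z|^2-\gamma_1|z|^4 .$$
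Thus $(z,\Lambda)=(0,1)$ is stable on the manifold, and (F2) applies. At $\Lambda=1$ every small solution tends to zero, which completes (a).

For small $\Lambda-1>0$, every small nonzero solution on the manifold eventually satisfies
$$\operatorname{Re}\mu/\gamma_2\le|z|^2\le3\operatorname{Re}\mu/\gamma_1 .$$
The norm of its history is comparable to $|z|$, and $\operatorname{Re}\mu$ is comparable to $\Lambda-1$. Together with (F2), this proves (b).

If $\lambda_1$ is simple, the manifold is planar for each $\Lambda$, and (5) says that the first Lyapunov coefficient is negative. Facts (F2) and (F3) give (c). ∎

## Appendix B. Proof of the Exact Global Threshold

We bound one integral from below using the shape of the response, and from above using the delay equation. Comparing the bounds proves Theorem 2.

**Notation.** Put $r=\pi/2$, $\theta=2/\pi$ and $\alpha=\frac35\theta$. Integrals without limits are over $\mathbb R$. For a real, continuous, compactly supported function $F$, define
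$$F_\pm(t)=F(t\pm r),\qquad S=\tfrac12(F_++F_-),\qquad \Pi F=F-\tfrac35S,\qquad Q(F)=\int\big(F\,\Pi F-\alpha S^2\big).$$
With $c=\cos\xi r$, the quadratic form $Q$ has Fourier symbol $q(\xi)=1-\frac35c-\alpha c^2$. It satisfies
$$0<\tfrac25-\alpha\le q\le1+\tfrac{3\pi}{40}<\tfrac54.\tag{9}$$
For vector functions, put $Q(u)=\sum_jw_jb_jQ(u_j)$.

**Step 1: Control of the cubic term.**

**Lemma 2.** *For every real, continuous, compactly supported $F$,*
$$\Big(\int F^2\,\Pi F\Big)^2\le\frac{234}{25}\int S^2\int F^3\,\Pi F .$$

*Proof.* Let $D=\frac12(F_+-F_-)$, so that $F_\pm=S\pm D$. Translation invariance gives
$$\int F^3=\int(S^3+3SD^2),\qquad\int F^3S=\int F\,(S^3+3SD^2),$$
$$\int F^4=\int(S^4+6S^2D^2+D^4).$$
Put $H=S^2+3D^2-\frac35F^2$. The first identity gives $\int F^2\,\Pi F=\int SH$. The third gives
$$\int H^2=\frac{234}{25}\int F^4-\int\Big(8S^4+48S^2D^2+\frac65F^2S^2+\frac{18}5F^2D^2\Big).$$
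Using the second, we obtain
$$\frac{234}{25}\int F^3\,\Pi F-\int H^2=\int(S^2+3D^2)\Big(8S^2-\frac{702}{125}FS+\frac65F^2\Big)+24\int S^2D^2 .$$
The right side is nonnegative, because $(702/125)^2<36<4\cdot8\cdot\frac65$. Apply the Cauchy–Schwarz inequality to $\int SH$. ∎

**Step 2: The lower bound.** Let $\Sigma$ be continuous and nondecreasing on an interval containing the range of $F$, with $\Sigma(0)=0$. Its primitive $\Psi$ with $\Psi(0)=0$ is convex, so
$$\int\Sigma(F)(F-F_\pm)\ge\int\big(\Psi(F)-\Psi(F_\pm)\big)=0 .$$
Since $\Pi F=\frac25F+\frac3{10}(F-F_+)+\frac3{10}(F-F_-)$, it follows that
$$\int\Sigma(F)\,\Pi F\ge\frac25\int\Sigma(F)F\ge0.\tag{10}$$
In particular, $\int F^3\,\Pi F\ge\frac25\int F^4$.

Now let $\eta$ be real, continuous and compactly supported, and put $F=f_j(\eta)$. Lemma 1(b) and (10) give
$$\int b_j\eta\,\Pi F\ge\int F\,\Pi F-\frac{\ell_j}2\int F^2\,\Pi F+\frac{\kappa_j}6\int F^3\,\Pi F.$$
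Lemma 2 and the arithmetic–geometric mean inequality give
$$\Big|\frac{\ell_j}2\int F^2\,\Pi F\Big|\le\alpha\int S^2+\frac{234\,\ell_j^2}{400\,\alpha}\int F^3\,\Pi F.$$
Here $\frac{234}{400\alpha}=\frac{39\pi}{80}<\frac{23}{15}$, and $\frac{\kappa_j}6-\frac{23}{15}\ell_j^2=\frac43\varepsilon_j$. Since $\varepsilon_j\ge\varepsilon>0$, we conclude that
$$\int b_j\eta\,\Pi F\ge Q(F)+\frac{8\varepsilon}{15}\int F^4.\tag{11}$$

**Step 3: The upper bound.**

**Lemma 3.** *Let $\eta:\mathbb R\to\mathbb R^n$ be $C^1$ and compactly supported. Define $v$ by $\dot\eta(t)=-\Lambda Mv(t-r)$. Then*
$$\int\langle\eta,\Pi v\rangle+\theta\int\langle\dot\eta,v\rangle\le\Lambda Q(v).$$

*Proof.* For $0<\varphi<\pi$, Jensen's inequality gives
$$\frac{\varphi}{\sin\varphi}=\int_0^{\pi/2}\frac{ds}{1+\cos\varphi\cos s}\ge\frac{r}{1+\theta\cos\varphi}.$$
Hence $r\sin\varphi/\varphi\le1+\theta\cos\varphi$ on $[0,\pi]$. This extends to all real $\varphi$, because replacing $\varphi$ by $\arccos(\cos\varphi)$ fixes the right side and does not decrease the left. With $c=\cos\xi r$, we therefore have
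$$\frac{\sin\xi r}{\xi}\le1+\theta c.$$

The Fourier transforms satisfy $i\xi\hat\eta=-\Lambda e^{-i\xi r}M\hat v$. By Plancherel's theorem, the left side in the lemma equals
$$\frac{\Lambda}{2\pi}\int\Big[\Big(1-\frac35c\Big)\frac{\sin\xi r}{\xi}-\theta c\Big]\langle\hat v,M\hat v\rangle\,d\xi .$$
The bracket is at most $(1-\frac35c)(1+\theta c)-\theta c=q(\xi)$. The claim follows from $q>0$ and $0\le\langle\hat v,M\hat v\rangle\le|\hat v|^2$. ∎

**Step 4: Comparison along a solution.** Let $y$ solve (4). By Proposition 1, $y$ and $\dot y$ are bounded on $(0,\infty)$. For large $T$, choose a smooth cutoff $\chi_T$ with values in $[0,1]$ that equals $1$ on $[2,T]$ and vanishes outside $[1,T+1]$. Take its derivative bounded independently of $T$. Put
$$\eta=\chi_Ty,\qquad u=g(\eta),\qquad v(t)=-(\Lambda M)^{-1}\dot\eta(t+r).$$
These functions and $\dot\eta$ are bounded independently of $T$. Moreover, $u=v$ on $[2,T-r]$ and outside $[1-r,T+1]$. Replacing $v$ by $u$ in Lemma 3 therefore changes each term by $O(1)$ as $T\to\infty$.

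The integral $\int\langle\dot\eta,g(\eta)\rangle$ vanishes, since its integrand is the derivative of a compactly supported function. With $F_j=f_j(\eta_j)=b_ju_j$, we get
$$\sum_j\frac{w_j}{b_j}\int b_j\eta_j\,\Pi F_j\le\Lambda\sum_j\frac{w_j}{b_j}Q(F_j)+O(1).$$
Apply (11), then (9), and remove the cutoff at a further cost of $O(1)$. The result is
$$\frac{8\varepsilon}{15}\int_0^T\sum_j\nu_jf_j(y_j)^4\le\frac54\max\{\Lambda-1,0\}\int_0^T\sum_j\nu_jf_j(y_j)^2+O(1).\tag{12}$$

**Step 5: Conclusion of the proof.** If $0<\Lambda\le1$, then (12) makes each $f_j(y_j)^4$ integrable on $(0,\infty)$. It is also uniformly continuous, so it tends to zero. Thus $x(t)\to x^*$. Theorem 1(a) and Proposition 1 supply the rest of (a).

For $\Lambda>1$, let $X_T=T^{-1}\int_0^T\sum_j\nu_jf_j(y_j)^2$. The Cauchy–Schwarz inequality and (12) give
$$X_T^2\le\frac{75}{32\varepsilon}(\Lambda-1)X_T+O(1/T).$$
Long-time averages are unchanged by the rescaling of time, so (b) follows.

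For (c), Proposition 1 and the Arzelà–Ascoli theorem give a compact set $\mathcal B\subset C([-r,0],\mathbb R^n)$ that every solution enters when $1\le\Lambda\le2$. Let $\mathcal U$ be an open neighborhood of the zero history on which Theorem 1(b) holds. At $\Lambda=1$, each point of $\mathcal B$ reaches $\mathcal U$ in finite time, by (a). By continuous dependence, so do nearby histories at nearby $\Lambda$. A finite cover of $\mathcal B$ shows that every solution reaches $\mathcal U$ when $\Lambda-1$ is small enough. Theorem 1 then applies. ∎

## Appendix C. Construction of Large Waves

We prove Theorem 3. Let $p(x)=\sigma(k(x-\frac12))$ and
$$\phi(s)=\frac{p(\sigma(s))-p(0)}{p(1)-p(0)}.$$
Then $\phi$ increases from $0$ to $1$, and $\phi(-s)=1-\phi(s)$. Since $p'$ is bounded above and away from zero on $[0,1]$, there is a constant $K=K(k)$ with
$$\phi(s)\le Ke^s,\qquad\phi'(s)\le K\phi(s).\tag{13}$$

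Let $n$ be large and even, and put $L=\sqrt n$. We seek $\Delta\in[0.7,0.8]$ and an $n$-periodic function $Z$ with
$$\dot Z(t+\Delta)=\bar\psi-3\psi(t)+\psi(t+1)+\psi(t-1),\qquad\psi=\phi(LZ),\tag{14}$$
where $\bar\psi$ is the mean of $\psi$.

**Step 1: Approximate pulses.** Let $\psi_0$ be the indicator of $[0,1]+n\mathbb Z$, and let
$$d(t)=\tfrac12\min\big\{\operatorname{dist}(t,\{0,1\}+n\mathbb Z),\ 0.1\big\}.$$
Let $\mathcal K$ consist of the $\psi\in L^1(\mathbb R/n\mathbb Z)$ with $0\le\psi\le1$ and $|\psi-\psi_0|\le Ke^{-Ld}$ almost everywhere. This set is nonempty, closed, bounded and convex. For $\psi\in\mathcal K$,
$$\|\psi-\psi_0\|_{L^1}\le K\big(8/L+ne^{-L/20}\big)=o(1).$$
Here and below, $o(1)$ refers to $n\to\infty$ and is uniform on $\mathcal K$. In particular, $0<\bar\psi\le2/n$ for large $n$.

Define
$$U(s)=\int_{-1}^s\big[\bar\psi-3\psi(t)+\psi(t+1)+\psi(t-1)\big]dt .$$
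The integrand is bounded and has mean zero, so $U$ is Lipschitz and $n$-periodic. Comparison with $\psi_0$ gives three uniform estimates.

- On $[-1,2]$, $U$ is within $o(1)$ of the piecewise linear function through $(-1,0)$, $(0,1)$, $(1,-2)$ and $(2,-1)$.
- On $[2,n-1]$, $U(s)=-1+(s+1)/n+o(1)\le o(1)$.
- Almost everywhere, $U'=1+o(1)$ on $[-0.9,-0.1]$ and $U'=-3+o(1)$ on $[0.1,0.9]$.

**Step 2: The fixed point.** On $[0.7,0.8]$, the function $\Delta\mapsto U(1-\Delta)-U(-\Delta)$ equals $4\Delta-3+o(1)$ and has derivative $4+o(1)$ almost everywhere. It has a unique zero $\Delta_\psi=\frac34+o(1)$, which depends continuously on $\psi$. Put
$$Z_\psi(t)=U(t-\Delta_\psi)-U(-\Delta_\psi).$$
Then $Z_\psi(0)=Z_\psi(1)=0$. Its slope is $1+o(1)$ on $[-0.1,0.1]$ and $-3+o(1)$ on $[0.9,1.1]$. Also $Z_\psi\ge0.1-o(1)$ on $[0.1,0.9]$, and $Z_\psi\le-0.1+o(1)$ on $[1.1,n-0.1]$.

For large $n$ it follows that $Z_\psi\ge d$ on $[0,1]$ and $Z_\psi\le-d$ on $[1,n]$. By (13) and the symmetry of $\phi$, the map $\psi\mapsto\phi(LZ_\psi)$ sends $\mathcal K$ into itself. It is continuous. For fixed $n$ its image is uniformly bounded and uniformly Lipschitz, hence relatively compact. Schauder's theorem gives a fixed point, and thus a $C^1$ solution of (14).

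**Step 3: The ring.** For $j\in\mathbb Z/n\mathbb Z$, set
$$\eta_j(t)=(-1)^jLZ(t-j),\qquad x_j=\sigma(\eta_j).$$
Then $\phi(\eta_j(t))$ equals $\psi(t-j)$ for even $j$ and $1-\psi(t-j)$ for odd $j$. Equation (14) becomes
$$\dot\eta_j(t)=L\big[e_j-3\phi(\eta_j)-\phi(\eta_{j-1})-\phi(\eta_{j+1})\big](t-\Delta),$$
where $e_j=2+\bar\psi$ for even $j$ and $e_j=3-\bar\psi$ for odd $j$. This is (1) with
$$C=\frac{L\,(3I+J)}{p(1)-p(0)},\qquad a_j=Le_j+\frac{5Lp(0)}{p(1)-p(0)}>0,$$
where $J$ is the adjacency matrix of the ring. The spectrum of $3I+J$ lies in $[1,5]$ and contains $5$, so (A1) holds.

The equilibrium is $\eta_j=(-1)^js_*$ with $\phi(s_*)=\bar\psi$, so (A2) holds. Since $\phi'$ is even, (13) gives
$$\lambda_1=5L\phi'(s_*)\le5KL\bar\psi\le\frac{10K}{\sqrt n}.$$
Hence $\Delta/\Delta_c=2\lambda_1\Delta/\pi\le10K/\sqrt n$.

Finally, $\max Z\ge1/20$ and $\min Z\le-1/20$. Each $x_j$ therefore comes within $e^{-\sqrt n/20}$ of both $0$ and $1$. Taking $n$ large proves the theorem. ∎
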